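# The critical load for nearest-pattern recall in graded q-state Potts networks with parallel dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hebbian Potts network with $N$ neurons, $M$ random patterns and a softmax response of fixed gain $\beta>q^2/(q-1)$, started from a uniformly random configuration. The number $M$ is at least a power of $N$, and at most of order $\sqrt N$ if $q\ge3$, or $(N\log N)^{1/3}$ if $q=2$. We prove that the parallel dynamics retrieves a stored pattern with high probability. The probability that this pattern is the one nearest to the input converges to an explicit function of the rescaled load, which decreases from 1 to 0. In the same range of loads we determine the recall time and the weakest cue that retrieves a given pattern.

## 1. Introduction

Kanter [11] extended Hopfield's associative memory [9] to neurons with $q\ge2$ states. The energy landscape and thermodynamics of this network were analysed in [6], [7], and its parallel dynamics by Löwe and Vermet [13]. They showed that among $cN/\log N$ random patterns, with $c<q(q-1)/4$, a given pattern is recovered from $\varrho N$ random errors for every fixed $\varrho<(q-1)/q$. For $q=2$ such results go back to [15] and [3], and worst-case errors are treated in [12].

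The inputs covered by these theorems form an exponentially small part of the configuration space. A typical configuration has relative distance $(q-1)/q+o(1)$ from every pattern, which is the borderline case left out in [13]. Its fate is unclear, because Hebbian networks have many spurious attractors [1], [8]. The volume of the basins has been studied for a bounded number of binary patterns, largely numerically [5], [19]. We know of no published theorem on this question for a growing number of patterns.

We keep the state space and couplings of [13]. Let $S=\{v_k=e_k-\frac1q\mathbf 1:1\le k\le q\}\subset\mathbb R^q$, let $\xi^1,\dots,\xi^M$ be independent and uniform in $S^N$, and put
$$W_{ij}=\sum_{\mu=1}^M\xi_i^\mu(\xi_j^\mu)^t .$$
In [13] a neuron with field $h$ moves to the nearest point $\pi(h)$ of $S$. We use the graded response
$$g(h)=p(h)-\tfrac1q\mathbf 1,\qquad p_k(h)=\frac{e^{\beta h_k}}{\sum_l e^{\beta h_l}},$$
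and the parallel dynamics
$$T_i(\sigma)=g\Big(\frac1N\sum_{j=1}^NW_{ij}\sigma_j\Big),\qquad i=1,\dots,N. \tag{1}$$
The projection $\pi$ serves only to read off the result. Softmax responses are standard in Potts models of the cortex [17], and for $q=2$ the map (1) is the analog Hopfield network, see [14]. We ask two questions.

1. Does a typical input lead to a stored pattern, and after how many steps?
2. How large may $M$ be if that pattern is to be the one nearest to the input?

## 2. Results

Fix $q\ge2$ and $\beta>q^2/(q-1)$. Put
$$n=1,\quad\lambda_N=\frac M{\sqrt N}\quad\text{if }q\ge3,\qquad\qquad n=2,\quad\lambda_N=\sqrt{\frac{M^3}{2N\log M}}\quad\text{if }q=2 .$$
Throughout we assume
$$\liminf_{N\to\infty}\frac{\log M}{\log N}>0,\qquad\lambda_N\to\lambda\in[0,\infty). \tag{2}$$
For $q=2$ the configurations $-\xi^\mu$ also count as patterns. "With high probability" means with probability tending to 1.

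Let $Z$ be standard Gaussian in $\mathbb R^q$. With $Y=xe_1+rZ/\sqrt q$, define
$$A(x,r)=\mathbb E\,p_1(Y)-\frac1q,\qquad K(x,r)=\frac\beta q\big(1-\mathbb E|p(Y)|^2\big),\qquad\kappa(r)=K(0,r).$$
Let $\kappa_1(r)=\frac12\partial_x^2A(0,r)$ if $q\ge3$, and $\kappa_1(r)=-\frac13\partial_x^3A(0,r)$ if $q=2$. By Lemma 3.1 the equations $\kappa(r_*)=1$ and $A(x_*,0)=x_*$ have unique positive solutions, and the following constants are positive:
$$a=r_*^n\kappa_1(r_*),\qquad b=\Big(\frac{1-1/q-q/\beta}{q\,r_*^2}\Big)^{1/2},\qquad\gamma=\frac b{(2n+1)a}.$$

We first identify the fixed points that represent the patterns.

**Proposition 2.1.** *Assume (2). With high probability every pattern $\xi^\mu$ has an attracting fixed point $\sigma^\mu$ of $T$, its retrieval state, such that $\sigma_i^\mu=\frac{q}{q-1}x_*\xi_i^\mu+o(1)$ uniformly in $i$ and $\mu$. In particular $\pi(\sigma_i^\mu)=\xi_i^\mu$ for all $i$.*

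Write $m_\mu(\sigma)=\frac1N\sum_i\langle\xi_i^\mu,\sigma_i\rangle$. The *recall time* of $\sigma$ is the first $t$ with $\max_\mu|m_\mu(T^t\sigma)|\ge x_*/2$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, let
$$\Psi(s)=\int_{\mathbb R}\frac{\varphi(x)\,dx}{\Phi(x)+e^{s^2/2-sx}\,\Phi(s-x)},\qquad s\ge0 .$$
The denominator equals $\mathbb E\max(1,e^{s(G-x)})$ for a standard normal $G$. Hence $\Psi$ decreases strictly from $\Psi(0)=1$ to $\Psi(\infty)=0$.

The main theorem answers both questions.

**Theorem 2.2.** *Assume (2), and let $\sigma$ be uniform in $S^N$ and independent of the patterns.*

1. *With high probability, $T^t\sigma$ converges as $t\to\infty$ to the retrieval state of a pattern.*
2. *The probability that this is the pattern nearest to $\sigma$ in Hamming distance tends to $\Psi(\gamma\lambda)$.*
3. *With high probability, the recall time is*
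$$\frac{1+o(1)}{na}\Big(\frac M{2\log M}\Big)^{n/2}.$$

**Remarks 2.3.**

1. By part (1), the basins of the retrieval states cover all but a vanishing fraction of $S^N$. By part (2), under (2) they agree asymptotically with the Voronoi cells of the patterns if and only if $\lambda=0$.
2. In [13] additional states improve the capacity by a constant factor. Here a third state changes the exponent of the critical load from $1/3$ to $1/2$. The cause is a quadratic term in the dynamics of the overlaps, which carries a factor $q-2$.
3. The bound on $\beta$ cannot be lowered. If $\beta<q^2/(q-1)$, then $\kappa(0)<1$, and by Lemmas 3.2 and 3.3 a random input decays to zero.
4. We make no claim for $\lambda_N\to\infty$, or for the hard projection $\beta=\infty$ used in [13]. The proofs need the smoothness of $g$.

The last theorem locates the end of error correction inside the window $\varrho=(q-1)/q-o(1)$.

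**Theorem 2.4.** *Assume (2). Let $\sigma$ be uniform among the configurations at Hamming distance $\varrho N\in\mathbb N$ from $\xi^1$, where*
$$\varrho=\frac{q-1}q-\frac{\vartheta+o(1)}q\sqrt{\frac{2(q-1)\log M}N}$$
*and $\vartheta\ge0$ is fixed. Then $\mathbb P(T^t\sigma\to\sigma^1)$ tends to 1 if $\vartheta>1$, and to 0 if $\vartheta<1$.*

The value $\vartheta=1$ is also where $\xi^1$ ceases to be the nearest pattern. Thus, to first order, the network needs no stronger cue than an exhaustive search for the nearest pattern.

## 3. Proofs

Constants $c,C$ do not depend on $N$, and all terms $o(\cdot)$ are uniform in indices and times. *Overwhelming probability* means probability $1-O(N^{-j})$ for any prescribed $j$, where constants may depend on $j$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^M$ and $u^j$ for the coordinatewise power. Put
$$\alpha=M/N,\qquad L=\log M,\qquad\varepsilon=M^{-1/2},\qquad\delta=\sqrt{2L}\,\varepsilon .$$
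Then $\lambda_N=M\delta^{1-n}/\sqrt N$, and $M=O(\sqrt N)$ for every $q$.

Let $h_i(m)=\sum_\mu m_\mu\xi_i^\mu$. The overlaps $m(t)=m(T^t\sigma)$ satisfy $m(t+1)=F_N(m(t))$, where
$$F_N(m)_\mu=\frac1N\sum_i\langle\xi_i^\mu,g(h_i(m))\rangle .$$
Write $F=\mathbb EF_N$, and call $\zeta=F_N-F$ the crosstalk. Note that $\zeta(0)=0$ and $\|F\|\le1$. The field $h_i(m)$ is centred and has sub-Gaussian norm at most $C\|m\|$. Its covariance on $\mathbf 1^\perp$ is $\|m\|^2/q$ times the identity.

The rescaled overlaps roughly follow $\dot u_\mu=au_\mu^{n+1}+\text{crosstalk}$. As in tensor power iteration [2], the largest coordinates race to become macroscopic. They start near $\delta$, with relative gaps of order $1/L$. To identify the winner we must know their crosstalk up to $o(N^{-1/2})$, while the uniform bound is only $C\sqrt{M/N}$. Lemma 3.6 supplies this precision.

We begin with the averaged dynamics.

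**Lemma 3.1.**

1. *We have $\kappa'<0$ on $(0,\infty)$ and $\kappa_1>0$ on $[0,\infty)$. The function $r\kappa(r)$ is nondecreasing and at most 1.*
2. *The map $A(\cdot,0)$ has a unique positive fixed point $x_*$, and $\partial_xA(x_*,0)<1$, $K(x_*,0)<1$.*
3. *Every orbit of $(x,r)\mapsto(A(x,r),rK(x,r))$ with $x>0$, $r\ge0$ converges to $(x_*,0)$.*

*Proof.* For $s>0$, with $p=p(sZ)$, almost surely
$$\frac d{ds}|p|^2=\beta\sum_{k,l}p_kp_l(p_k-p_l)(Z_k-Z_l)>0 .$$
So $\kappa'<0$. Gaussian integration by parts gives $r\kappa(r)=q^{-1/2}\mathbb E\langle Z,g(rZ/\sqrt q)\rangle$. This is at most 1, and it is nondecreasing because $g$ is the gradient of a convex function. As $\kappa(0)=\beta(q-1)/q^2>1$, the solution $r_*\le1$ exists and is unique.

The sum $\sum_kp_k(1-p_k)(1-2p_k)$ equals the sum of $p_jp_kp_l$ over distinct $j,k,l$. For $q\ge3$ this gives
$$\kappa_1(r)=\tfrac12\beta^2(q-1)(q-2)\,\mathbb E[p_1p_2p_3]>0 .$$
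For $q=2$ we have $A(x,r)=\mathbb E\phi(x+rZ_1)$ with $\phi(s)=\frac12\tanh(\beta s/2)$. Hence $\kappa_1(r)=-\kappa'(r)/(3r)>0$ for $r>0$, and $\kappa_1(0)=-\phi'''(0)/3>0$.

Now let $x>0$ and $p=p(Y)$. Given the unordered pair $\{Y_1,Y_2\}$ and the other coordinates, $Y_1$ is the larger of the two with probability above $1/2$. Therefore $\mathbb E[p_1p_2(p_1-p_2)]>0$, and for $q\ge3$ also $\mathbb E[p_1p_3]\ge\mathbb E[p_2p_3]$. It follows that
$$K=\frac{\beta(q-1)}q\big(2\,\mathbb Ep_1p_2+(q-2)\,\mathbb Ep_2p_3\big)\le\beta(q-1)\,\mathbb Ep_1p_2=\partial_xA,$$
$$\partial_xK=-\frac{2\beta^2(q-1)}q\,\mathbb E[p_1p_2(p_1-p_2)]<0 .$$
Integrating in $x$ yields
$$A(x,r)>xK(x,r)\qquad(x>0). \tag{3}$$

On $[0,\infty)$ the logistic function $A(\cdot,0)$ is bounded and increasing. It is convex on a possibly empty initial interval and concave afterwards, and its slope at 0 is $\kappa(0)>1$. So it has one positive fixed point, which has slope below 1 and attracts $(0,\infty)$. With (3), this proves part (2).

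By (3), $r/x$ does not increase along an orbit. Near the origin $K>1$, so $x$ grows there. The orbit therefore stays in a compact subset of $\{x>0\}$, on which (3) forces $r/x\to0$. Then $x$ is updated by $A(\cdot,0)+o(1)$, and it converges to $x_*$. ∎

**Lemma 3.2.** *On $\{\|m\|\le3\}$ there are functions $c\le k\le C$ and $|k_1|\le C$ such that, for all $\mu$,*
$$F_\mu(m)=k(m)m_\mu+k_1(m)m_\mu^{n+1}+O(|m_\mu|^{2n+1}),$$
$$|k(m)-\kappa(\|m\|)|+|k_1(m)-\kappa_1(\|m\|)|\le C\|m^{n+1}\| .$$
*If $m=xe_\mu+m'$ with $m'_\mu=0$ and $r=\|m'\|$, then*
$$\|F(m)-A(x,r)e_\mu-K(x,r)m'\|\le C\|m'\|_\infty . \tag{4}$$

*Proof.* Let $V$ be uniform in $S$ and independent of $h=h_1(m)$. Put
$$k(m)=\mathbb E\langle V,Dg(h)V\rangle=\tfrac\beta q\big(1-\mathbb E|p(h)|^2\big).$$
For $q\ge3$ put $k_1(m)=\frac12\mathbb E\langle V,D^2g(h)[V,V]\rangle$. Taylor's formula in $m_\mu$ gives the expansion with $k,k_1$ evaluated at $m-m_\mu e_\mu$. Restoring that coordinate changes them by $O(m_\mu^2)$, because $\xi_1^\mu$ is centred.

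For $q=2$ write $h=Xv_1$, and let $X'$ be $X$ without the term $\mu$. Then
$$F_\mu=m_\mu\mathbb E\phi'(X')+\tfrac16m_\mu^3\,\mathbb E\phi'''(X')+O(|m_\mu|^5),$$
$$k=\mathbb E\phi'(X')+\tfrac12m_\mu^2\,\mathbb E\phi'''(X')+O(m_\mu^4).$$
So we can take $k_1=-\frac13\mathbb E\phi'''(X)$.

Replace the $\xi_1^\nu$ one at a time by Gaussian vectors with the same covariance. The first $n+1$ moments agree, so $k$ and $k_1$ change by $O(\sum_\nu|m_\nu|^{n+2})$. Making the replacement only for $\nu\ne\mu$, in $F_\mu$ and in $k$, gives (4). ∎

The next lemma is a uniform law of large numbers of the kind used in [16]. We need its first bound without a logarithmic factor.

**Lemma 3.3.** *With overwhelming probability, for all $\|m\|\le3$,*
$$\|D\zeta(m)\|_{\rm op}\le C\sqrt\alpha,\qquad\frac1N\sum_i|h_i(m)|^2\le C\|m\|^2,$$
$$\Big|\frac1N\sum_i|g(h_i(m))|^2-\mathbb E|g(h_1(m))|^2\Big|+\Big|\frac1N\sum_i\langle\sigma_i,g(h_i(m))\rangle\Big|\le N^{-1/5}.$$

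*Proof.* The matrix $D\zeta(m)$ is symmetric, so it suffices to bound its quadratic form on a $\frac14$-net of at most $9^M$ unit vectors $w$. That form is the centred average of the independent variables $X_i(m)=\langle h_i(w),Dg(h_i(m))h_i(w)\rangle$. For $l\ge2$,
$$\mathbb E|X_i(m)-X_i(m')|^l\le C^l\,\mathbb E\big[|h_i(w)|^{2l}|h_i(m-m')|^2\big]\le C^l\,l!\,\|m-m'\|^2 .$$
By Bernstein's inequality, an increment of the average is at most $C(\|m-m'\|\sqrt{x/N}+x/N)$ with probability at least $1-2e^{-x}$. The average at $m=0$ obeys this bound with $\|m-m'\|$ replaced by 1.

Chain along $2^{-j}$-nets of the ball, of size at most $(C2^j)^M$, taking $x=CM(j+1)$ for $0\le j\le C\log N$. Beyond the last net use the deterministic Lipschitz constant $CM^{3/2}$ of $X_i$. Outside probability $Ce^{-M}$, the total is at most $C(\sqrt\alpha+\alpha\log^2N)\le C\sqrt\alpha$.

The second bound follows from the first at $m=0$, since $Dg(0)$ is $\beta/q$ times the identity on $\mathbf 1^\perp$. For the last bound note that $\mathbb Eg(h_i(m))=0$ by symmetry. Hoeffding's inequality on an $N^{-2}$-net then gives an error $C\sqrt{\alpha\log N}$. ∎

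From now on we work on this event. In particular, if $\|m(0)\|\le2$, then $\|m(t)\|\le2$ for all $t$.

*Proof of Proposition 2.1.* The point $x_*e_\mu$ is fixed by $F$. There $DF$ is diagonal, with entries $\partial_xA(x_*,0)$ and $K(x_*,0)$ in $(0,1)$. Also $DF$ is Lipschitz in operator norm, uniformly in $M$, because $\mathbb E|h_1(w)|^3\le C\|w\|^3$.

By Lemma 3.3, $F_N$ is therefore a contraction of a ball $\mathcal B_\mu$ around $x_*e_\mu$, of fixed radius less than $x_*/2$. Its fixed point $x_*e_\mu+w$ satisfies $\|w\|\le C\sqrt\alpha$ and
$$w=DF(x_*e_\mu)w+\zeta(x_*e_\mu)+O(\alpha).$$
Since $g(x_*v_k)=\frac q{q-1}x_*v_k$, the vector $w$ is within $O(\alpha)$ of a constant multiple of $w'=\sum_{\nu\ne\mu}m_\nu(\xi^\mu)e_\nu$. The error changes each field by $O(\sqrt M\alpha)=o(1)$.

Site $i$'s own contribution to the overlaps changes $h_i(w')$ by at most $\alpha$. Applying Hoeffding's inequality to the overlaps without site $i$, and then to the sum over $\nu$, gives $\max_{i,\mu}|h_i(w')|\le C\sqrt\alpha\log N$ with overwhelming probability. Thus $\sigma_i^\mu=g(h_i(x_*e_\mu+w))$ has the stated form. ∎

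We now rescale the overlaps so that their linear growth disappears. Put
$$\rho_0=\frac{\sqrt{(q-1)\alpha}}q,\qquad\rho_{t+1}=\rho_t\,k(m(t)),\qquad u(t)=\frac{m(t)}{\rho_t},\qquad\eta(t)=\frac{\zeta(m(t))}{\rho_{t+1}} .$$
Suppose that $\frac12\le\|u(t)\|\le2$ and $\|u(t)\|_\infty\le c_1$, for a small constant $c_1$. Then $\rho_t\le4$, and Lemmas 3.2 and 3.3 give
$$u_\mu(t+1)=u_\mu(t)+a_t\big(1+O(|u_\mu(t)|^n)\big)u_\mu(t)^{n+1}+\eta_\mu(t),\qquad\|\eta(t)\|\le C\sqrt\alpha . \tag{5}$$
Here $a_t=\rho_t^nk_1(m(t))/k(m(t))$ lies in $[c\rho_t^n,C]$ and does not depend on $\mu$.

The uniform bound on $\eta$ is enough once one coordinate is far ahead.

**Lemma 3.4.** *Suppose that at some time $\|u\|=1+o(1)$, $\|m\|=r_*+o(1)$, $M^{-1/5}\le u_\mu\le2M^{-1/5}$, and $|u_\nu|\le M^{-2/5}$ for all $\nu\ne\mu$. Then $m$ enters $\mathcal B_\mu$ within $CM^{n/5}$ further steps.*

*Proof.* By (2), $\sqrt\alpha\le C\delta^n L^{-1/2}$. Hence $\sqrt\alpha=o(M^{-(n+1)/5})$ and $M^{n/5}\sqrt\alpha\le CM^{-3/10}$. For $CM^{n/5}$ steps, or until $u_\mu>c_1$, induction in (5) shows the following.

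- The other coordinates stay below $M^{-1/4}$ in absolute value, and their joint norm stays $1+o(1)$.
- We have $\|m(t+1)\|=\|m(t)\|(\kappa(\|m(t)\|)+O(c_1))$. By Lemma 3.1(1), $\|m\|$ stays above $r_*/2$, and so $a_t\ge c$.
- We have $u_\mu(t+1)\ge u_\mu(t)+c\,u_\mu(t)^{n+1}$.

So $u_\mu$ exceeds $c_1$ within $CM^{n/5}$ steps. At that time $m=xe_\mu+m'$ with $x\ge c$ and $\|m'\|_\infty=o(1)$. By (4), for any bounded number of further steps, $(x,\|m'\|)$ follows the map of Lemma 3.1(3) up to $o(1)$, and $\|m'\|_\infty$ remains $o(1)$. By compactness, a bounded number of steps brings $m$ into $\mathcal B_\mu$. ∎

It remains to analyse the race. Write $z=u(0)$. The variables $\sqrt Mz_\mu$ are independent standardized binomials. Let $[x]=x$ if $q\ge3$ and $[x]=|x|$ if $q=2$. The nearest pattern corresponds to the largest $[z_\mu]$. Call the elements of
$$\Lambda=\{\mu:[z_\mu]>0.99\,\delta\}$$
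*candidates*.

Cramér's theorem [18, Ch. VIII] states that $\mathbb P(\pm\sqrt Mz_\mu>x)\sim1-\Phi(x)$, uniformly for $0\le x\le o(N^{1/6})$. Together with Chebyshev's inequality it shows that, with high probability,
$$\begin{gathered}\|z\|=1+O(M^{-0.4}),\qquad\|z^j\|\le C\varepsilon^{j-1}\ \ (j\le5),\qquad|\Lambda|\le M^{0.02},\\ \|z\|_\infty\le(1+o(1))\delta,\qquad\max_\mu[z_\mu]=(1+O(L^{-1/2}))\delta .\end{gathered} \tag{6}$$
We assume (6) from now on. Put $t_1=\lfloor1.005/(na\delta^n)\rfloor$. By (2),
$$t_1\sqrt\alpha\le CL^{-1/2},\qquad t_1N^{-1/2}\le C\varepsilon L^{-1/2}. \tag{7}$$
Let $\tau$ be the first time $t$ at which one of the following conditions fails:

- **(a)** $t\le t_1$;
- **(b)** $\|u(t)\|_\infty\le M^{-1/5}$;
- **(c)** $\sum_{s\le t}\|u(s)\|_\infty^n\le L^2$;
- **(d)** $|u_\mu(t)|\le300|z_\mu|+L^{1/20}\varepsilon$ for all $\mu\notin\Lambda$.

Define deterministic sequences by
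$$\bar r_0=\rho_0,\qquad\bar r_{t+1}=\bar r_t\kappa(\bar r_t),\qquad\bar a_t=\bar r_t^{\,n}\kappa_1(\bar r_t)/\kappa(\bar r_t).$$
By Lemma 3.1, $\bar r_t$ increases to $r_*$, and there is $t_0=O(L)$ with $|\bar r_t-r_*|\le1/N$ for $t\ge t_0$. Finally put
$$\iota=\frac{L^{-2/5}}{t_1},\qquad\chi_t=M^{0.02}\|u(t)\|_\infty^2,\qquad\theta_t=\Big|\log\frac{\|m(t)\|}{\bar r_t}\Big|+\iota+\chi_t,\qquad I_t=\sum_{s<t}a_s .$$

**Lemma 3.5.** *With sums and maxima over $t<\tau$:*

1. *$\sum\|u(t+1)-u(t)\|\le CL^{-2/5}$ and $\sum\|u(t)\|_\infty\le CL^2t_1\delta$.*
2. *$\max\theta_t=o(1)$. Also $\sum\theta_t\le CL^{-2/5}$ if $n=1$, and $\sum\theta_t\le M^{0.03}$ if $n=2$. In both cases $\iota\sum\theta_t=o(\varepsilon)$.*
3. *For $t\le\tau$ we have $\rho_t=(1+o(1))\bar r_t$ and $I_t=(1+o(1))at+O(L)$.*

*Proof.* By (d) and (6), the restriction $u'$ of $u(t)$ to the non-candidates satisfies $\|(u')^j\|\le CL^{j/20}\varepsilon^{j-1}$ for $j\le5$. Thus
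$$\|(u')^{n+1}\|+\sqrt\alpha\le C\iota,\qquad t_1\|(u')^{2n+1}\|=o(\varepsilon). \tag{8}$$
The candidates contribute at most $M^{0.01}\|u(t)\|_\infty^{n+1}\le\chi_t$ to $\|u(t)^{n+1}\|$. By (b) and (c), these contributions sum to at most $M^{-0.19}L^2$. Induction in (5) gives the first bound of part (1), and with it $\|u(t)\|=1+o(1)$. The second bound follows from (c) and $\|u\|_\infty\le\delta+\delta^{1-n}\|u\|_\infty^n$.

By Lemma 3.2,
$$\|m(t+1)\|=\|m(t)\|\,\kappa(\|m(t)\|)\,\big(1+O(\iota+\chi_t)\big),$$
and $\iota+\chi_t\le2M^{-0.38}$. As a map of $\log r$, the function $\log(r\kappa(r))$ has slope in $[0,1]$, and slope at most $1-c$ near $r_*$. Hence $\theta_t\le CLM^{-0.38}$ for all $t<\tau$, and
$$\sum\theta_t\le C\Big(L^2M^{-0.38}+t_1\iota+\sum\chi_t\Big).$$
By (b) and (c), $\sum\chi_t\le M^{0.02-(2-n)/5}L^2$. This proves part (2). Part (3) follows from $\rho_t=\|m(t)\|/\|u(t)\|$ and $a_t=(1+o(1))\bar a_t$. ∎

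We next compare the trajectory with auxiliary ones that either do not see a given pattern, or do not distinguish two given patterns. Such leave-one-out and sign-flipping sequences were used for gradient descent in [4]. In our setting the candidates blow up and would amplify the comparison error. We therefore remove them from the dynamics and treat their paths as external controls.

A *test vector* is $w=e_\mu$ or $w=e_\mu-e_\nu$, and for $q=2$ also $w=e_\mu+e_\nu$, where $\mu\ne\nu$. Let $J=\Lambda\cup\operatorname{supp}w$, and let $P$ set the coordinates in $J$ to zero. Let $Q$ clip each coordinate to $[-400\delta,400\delta]$ and then raise it to the power $n+1$. Write $\mathcal N(x)=x/\|x\|$, with $\mathcal N(0)=0$.

A *control* is a sequence of vectors $f(s)$ that are supported on $J$, orthogonal to $w$, and of norm at most 1. It defines $U_f(0)=\mathcal N(Pz)$ and
$$U_f(s+1)=\mathcal N\Big(U_f(s)+\bar a_sQ(U_f(s))+\frac1{\bar r_{s+1}}P\zeta\big(\bar r_s(U_f(s)+f(s))\big)\Big). \tag{9}$$
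For the zero control put
$$\ell_w(t)=\frac{\langle w,\zeta(\bar r_tU_0(t))\rangle}{\bar r_{t+1}} .$$

**Lemma 3.6.** *With overwhelming probability the following holds whenever (6) does. There are numbers $\omega_t\ge0$ with $\sum_{t<\tau}\omega_t\le M^{-0.7}$ such that, for all test vectors $w$ and all $t<\tau$,*
$$\big|\langle w,\eta(t)\rangle-(1+o(1))\ell_w(t)\big|\le C\sqrt\alpha\max_{s\le t}|\langle w,u(s)\rangle|+o(N^{-1/2})+\omega_t .$$
*Moreover $|\ell_w(t)|\le C\sqrt\alpha\,\delta$ and $\|U_0(t)-U_0(0)\|\le L^{-1/4}$.*

*Proof. Step 1: conditional independence.* Let $\mathcal F_w$ be generated by $\sigma$ and the patterns outside $\operatorname{supp}w$. If $w=e_\mu\mp e_\nu$, include also the unordered pairs $\{\xi_i^\mu,\pm\xi_i^\nu\}$ for all $i$.

Given $\mathcal F_w$, the vectors $h_i(w)$ are independent, centred and bounded. For $m\perp w$, the fields $h_i(m)$ and the vector $P\zeta(m)$ are $\mathcal F_w$-measurable, and $\langle w,F(m)\rangle=0$. The set $J$ is measurable too, and so is $U_f$ for each fixed control.

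For measurable $m,m'\perp w$, Hoeffding's inequality gives, with conditional probability at least $1-2e^{-x}$,
$$|\langle w,\zeta(m)-\zeta(m')\rangle|\le C\sqrt{\frac xN}\Big(\frac1N\sum_i|h_i(m-m')|^2\Big)^{1/2}. \tag{10}$$
By Lemma 3.3 the last factor is at most $C\|m-m'\|$. Taking $m=\bar r_tU_0(t)$, $m'=0$ and $x=CL$ proves the bound on $\ell_w(t)$.

*Step 2: a union bound over controls.* Split time into blocks of length $\lceil t_1\varepsilon\rceil$. There are $O(\sqrt M)$ blocks. Call a control $(f(s))_{s\le t}$ *simple* if its coordinates lie in $N^{-3}\mathbb Z$ and, at times before $t$, it is constant on each block. The value $f(t)$ is free.

When $|J|\le M^{0.02}+2$, there are at most $\exp(CM^{0.52}L)$ simple controls. So, with overwhelming probability, (10) holds with $x=M^{0.53}$ for all $w$, all $t\le t_1$, all simple $f$ and all pairs
$$m=r'(U_f(t)+f(t)),\qquad m'=\bar r_tU_0(t),\qquad r'\in[0,2]\cap N^{-3}\mathbb Z .$$
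The rest of the proof is deterministic.

*Step 3: approximation of the true trajectory.* By Lemma 3.3, on unit vectors the map inside $\mathcal N$ in (9) is $(1+C\delta^n)$-Lipschitz, and its values have norm at least $1-C\delta^n$. So each step of (9) is $(1+C\delta^n)$-Lipschitz. Since $t_1\delta^n\le C$, errors made in individual steps add up with a bounded factor.

Put $r_s=\|Pm(s)\|$, and write $m(s)=r_s(U(s)+\hat f(s))$ with $U(s)=\mathcal N(Pm(s))$. The quantities
$$\frac{r_s}{\bar r_s},\qquad\frac{r_sk(m(s))}{\bar r_{s+1}},\qquad\frac{r_s^nk_1(m(s))}{k(m(s))\,\bar a_s}$$
are all $1+O(\theta_s)$. By (d), the clipping does not affect $U(s)$. Lemma 3.2 and (8) then show that $U$ obeys (9), with $\hat f$ in place of $f$, up to an error
$$C\iota\theta_s+C\|U(s)^{2n+1}\|$$
at step $s$. These errors sum to $o(\varepsilon)$ by (8) and Lemma 3.5(2).

Obtain a simple control $f$ from $\hat f$ in three operations. First freeze $\hat f$ at the beginning of each block, keeping its value at time $t$. Then project onto $w^\perp$. Finally round the coordinates towards zero.

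By Lemma 3.5(1), $\hat f$ has total variation $o(1)$. Freezing therefore causes a total error at most $C\sqrt\alpha\,t_1\varepsilon\cdot o(1)=o(\varepsilon)$. With $d=\max_{s\le t}|\langle w,u(s)\rangle|$, projecting causes a total error at most $Ct_1\sqrt\alpha\,d\le Cd$. Rounding is negligible. Hence
$$\|U(t)-U_f(t)\|+\|\hat f(t)-f(t)\|\le Cd+o(\varepsilon). \tag{11}$$
Also $\|\hat f(s)\|\le CM^{0.01}\|u(s)\|_\infty$. Comparing $f$ with the zero control and using Lemma 3.5(1), we get
$$\|U_f(t)-U_0(t)\|\le CM^{0.01}L^2\delta . \tag{12}$$
These two bounds and Lemma 3.5(1) give $\|U_0(t)-U_0(0)\|\le L^{-1/4}$.

*Step 4: conclusion.* Round $r_t$ to $r'\in N^{-3}\mathbb Z$, and let $m=r'(U_f(t)+f(t))$. By (11) and Lemma 3.3,
$$\|\zeta(m(t))-\zeta(m)\|\le C\bar r_t\sqrt\alpha\,(d+o(\varepsilon)).$$
By (12), $\|m-\bar r_tU_0(t)\|\le\bar r_t\Delta_t$, where
$$\Delta_t=C\big(\theta_t+M^{0.01}\|u(t)\|_\infty+M^{0.01}L^2\delta\big).$$
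Lemma 3.5 gives $\sum_{t<\tau}\Delta_t\le t_1M^{-0.48}$. Apply Step 2, divide by $\rho_{t+1}=(1+o(1))\bar r_{t+1}$, and use $\sqrt\alpha\,\varepsilon=N^{-1/2}$. This gives the assertion with $\omega_t=CM^{0.265}N^{-1/2}\Delta_t$. By (7), $\sum\omega_t\le C\varepsilon M^{-0.215}\le M^{-0.7}$. ∎

If $q=2$, we now replace each $\xi^\mu$ by $\pm\xi^\mu$ so that $z_\mu\ge0$. This changes neither $T$ nor the conclusion of Lemma 3.6. For candidates put $y_\mu(t)=u_\mu(t)^{-n}$.

**Lemma 3.7.** *At time $\tau$ only condition (b) fails. For $t\le\tau$, non-candidates satisfy $|u_\mu(t)|\le C\delta$, and candidates satisfy $u_\mu(t)=(1+o(1))\max_{s\le t}|u_\mu(s)|$. For candidates, moreover,*
$$\sum_{s<\tau}\frac{|\eta_\mu(s)|}{u_\mu(s)}\le CL^{-1/2}, \tag{13}$$
$$y_\mu(t)=z_\mu^{-n}-nI_t-n\sum_{s<t}\frac{\eta_\mu(s)}{u_\mu(s)^{n+1}}+O(\delta^{-n}M^{-1/5}). \tag{14}$$

*Proof.* Lemma 3.6 with $w=e_\mu$ gives
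$$|\eta_\mu(t)|\le C\sqrt\alpha\Big(\delta+\max_{s\le t}|u_\mu(s)|\Big)+\omega_t . \tag{15}$$

Let $\mu\notin\Lambda$. By (d) and (7), $\sum_{t<\tau}|\eta_\mu(t)|\le C\varepsilon$. Put
$$X_t=\max([u_\mu(t)],0)+\sum_{t\le s<\tau}|\eta_\mu(s)| .$$
By (5), $X_{t+1}\le X_t+(1+o(1))a_tX_t^{n+1}$. Therefore
$$X_t\le X_0\big(1-(1+o(1))\,nI_tX_0^n\big)^{-1/n}\le250X_0,$$
because $nI_tX_0^n\le1.005\cdot0.99+o(1)$. For $q\ge3$ we also have $u_\mu(t)\ge z_\mu-C\varepsilon$, since the quadratic term in (5) is nonnegative. So (d) holds at time $\tau$.

Let $\mu\in\Lambda$. By (15) and (7),
$$\sum_{s<t}|\eta_\mu(s)|\le CL^{-1/2}\max_{s<t}|u_\mu(s)| .$$
The nonlinear term in (5) is positive while $u_\mu$ is. By induction,
$$u_\mu(t)\ge(1-CL^{-1/2})\max_{s\le t}|u_\mu(s)|\ge\delta/2 .$$
Hence $|\eta_\mu(t)|/u_\mu(t)\le C(\sqrt\alpha+\sqrt M\omega_t)$. This bound is at most $CM^{-1/5}$, and its sum over $t<\tau$ is $O(L^{-1/2})$. This proves (13).

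The same bound shows that the logarithm of the largest candidate $u_{\max}$ increases at step $t$ by at least $ca_tu_{\max}^n-C(\sqrt\alpha+\sqrt M\omega_t)$. Since $a_t\ge c$ for $t\ge t_0$, we get $\sum_{t\le\tau}u_{\max}(t)^n\le CL$. So (c) holds at time $\tau$.

Expanding (5) gives
$$y_\mu(t+1)=y_\mu(t)-na_t-n\frac{\eta_\mu}{u_\mu^{n+1}}+O\Big(u_\mu^n+y_\mu\frac{\eta_\mu^2}{u_\mu^2}\Big).$$
Summing proves (14). By (13), the sum in (14) is $O(\delta^{-n}L^{-1/2})$. For the candidate with the largest $z_\mu$, positivity of $y_\mu(\tau)$ gives $nI_\tau\le(1+o(1))\delta^{-n}$. Thus $\tau<t_1$, and (a) holds as well. ∎

Since (b) fails at time $\tau$, some candidate has $y_\mu(\tau)\le M^{n/5}$. With $z_{\max}=\max_\mu z_\mu$, formulas (13) and (14) give
$$\tau=\frac{1+o(1)}{na\,z_{\max}^n},\qquad y_\nu(\tau)=z_\nu^{-n}-z_{\max}^{-n}+O(\delta^{-n}L^{-1/2})\quad(\nu\in\Lambda). \tag{16}$$
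Consequently every index outside
$$\Lambda'=\{\mu:z_\mu\ge(1-L^{-1/3})\delta\}$$
has $|u_\mu(\tau)|\le M^{-2/5}$.

For test vectors supported in $\Lambda$ we have $J=\Lambda$, so they share the same sequence $U_0$. Writing $\ell_\mu=\ell_{e_\mu}$, we get $\ell_{e_\mu-e_\nu}=\ell_\mu-\ell_\nu$. Let
$$\mathcal T=\{s\in[t_0,t_1]:\|U_0(s)-U_0(0)\|\le L^{-1/4}\},$$
which contains $[t_0,\tau)$. For $\mu\in\Lambda$ define
$$G_\mu=\frac{\sqrt N}{b\,r_*}\,\zeta_\mu(r_*U_0(0)),\qquad R_\mu=\frac1{t_1}\sum_{s\in\mathcal T}\big|\sqrt N\ell_\mu(s)-bG_\mu\big| .$$
Let $\mathcal G$ be generated by $\sigma$, $z$ and the non-candidate patterns.

**Lemma 3.8.** *On a $\mathcal G$-measurable event of high probability, the following holds conditionally on $\mathcal G$. The pairs $(G_\mu,R_\mu)$, $\mu\in\Lambda$, are independent. The variables $G_\mu$ and $L^{1/4}R_\mu$ have bounded sub-Gaussian norms, and $G_\mu$ converges in law to a standard normal variable, uniformly in $\mu$.*

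*Proof.* The sequence $U_0$ and its fields are $\mathcal G$-measurable. We take the event on which (6) holds and these fields obey the bounds of Lemma 3.3.

Given $\mathcal G$, the candidate patterns are independent. Each is uniform among the configurations that agree with $\sigma$ in $N/q+Nm_\mu(0)$ sites, where $m_\mu(0)$ is of order $\sqrt{L/N}$. For $\mathcal G$-measurable vectors $s_i\perp\mathbf 1$, the sum $X=\sum_i\langle\xi_i^\mu,s_i\rangle$ has conditional mean
$$\frac q{q-1}\,m_\mu(0)\sum_i\langle\sigma_i,s_i\rangle .$$

After centring, $X$ has sub-Gaussian norm at most $C(\sum_i|s_i|^2)^{1/2}$. To see this, condition on the set of agreeing sites, which makes the summands independent. The resulting conditional mean is an affine function of the indicators of a uniform subset of fixed size. These indicators are negatively associated [10], so Hoeffding's bound applies separately to the terms with positive and with negative coefficients.

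Now $bG_\mu=X/\sqrt N$ with $s_i=g(h_i(r_*U_0(0)))/r_*$. For $s\in\mathcal T$, the difference $\sqrt N\ell_\mu(s)-bG_\mu$ has the same form, with $\sum_i|s_i|^2\le CNL^{-1/2}$. By Lemma 3.3 all these variables have mean $O(\sqrt LN^{-1/5})$. The triangle inequality gives the sub-Gaussian bounds.

For the limit law, let $\xi'$ be an independent uniform configuration. With high probability it has fewer agreements with $\sigma$ than prescribed. Set the required $O(\sqrt{NL})$ of its disagreeing sites, chosen uniformly, equal to $\sigma$. The result has the conditional law of $\xi^\mu$.

By Lemma 3.3 this modification changes $X$ by $O(\sqrt{NL}\,N^{-1/5}+(NL)^{1/4})=o(\sqrt N)$ in probability. For $\xi'$ the central limit theorem applies. By Lemma 3.3 and Gaussian replacement, the variance satisfies
$$\frac1{qN}\sum_i|s_i|^2\to\frac{\mathbb E|g(r_*Z/\sqrt q)|^2}{q\,r_*^2}=b^2 .$$
The last equality uses $|g|^2=|p|^2-1/q$ and $\kappa(r_*)=1$. ∎

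We can now decide the race.

*Proof of Theorem 2.2.* Fix $\mu,\nu\in\Lambda'$, and put
$$D(t)=y_\nu(t)-y_\mu(t),\qquad D^*=\max_{t\le\tau}|D(t)|,$$
$$\Omega_t=\max(u_\mu(t),u_\nu(t))^{-1}\min(u_\mu(t),u_\nu(t))^{-n}.$$
Both $\Omega u_\mu$ and $\Omega u_\nu$ lie between $y_\mu$ and $y_\nu$. Hence, at every time, $\Omega|u_\mu-u_\nu|\le D^*$ and
$$\Big|\frac{\eta_\mu}{u_\mu^{n+1}}-\frac{\eta_\nu}{u_\nu^{n+1}}-\Omega\,(\eta_\mu-\eta_\nu)\Big|\le D^*\Big(\frac{|\eta_\mu|}{u_\mu}+\frac{|\eta_\nu|}{u_\nu}\Big).$$
By Lemma 3.7, $\Omega_t\le2\Omega_s\le C\delta^{-n-1}$ for $s\le t$. In particular
$$\Omega_t\max_{s\le t}|u_\mu(s)-u_\nu(s)|\le2D^* .$$

Subtract the two instances of (14), so that $I_t$ cancels. Then apply Lemma 3.6 with $w=e_\mu-e_\nu$, and bound the errors by (7) and (13). For $t\le\tau$ we obtain
$$D(t)=D(0)+n\sum_{s<t}(1+o(1))\,\Omega_s\big(\ell_\mu(s)-\ell_\nu(s)\big)+o\big(D^*+\delta^{-n}/L\big). \tag{17}$$
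The times $s<t_0$ contribute $o(\delta^{-n}/L)$, by the bound on $\ell_w$.

Define $x_M$ by $nM(1-\Phi(x_M))=1$, and put
$$\Gamma_\mu=\sqrt{2L}\,(\sqrt Mz_\mu-x_M),\qquad\Theta_\mu=\Gamma_\mu+\gamma\lambda G_\mu .$$
Since $z_\mu$ and $z_\nu$ are $(1+o(1))\delta$,
$$D(0)=(1+o(1))\frac n{2L\delta^n}(\Gamma_\mu-\Gamma_\nu).$$
By (14), both $y_\mu(s)$ and $y_\nu(s)$ equal $\delta^{-n}-nas+o(\delta^{-n})$. With (16) this gives
$$\sum_{s<\tau}\Omega_s=(1+o(1))\int_0^{\delta^{-n}/(na)}(\delta^{-n}-nas)^{(n+1)/n}\,ds=\frac{1+o(1)}{(2n+1)\,a\,\delta^{2n+1}} .$$
Take the maximum over $t$ in (17) to bound $D^*$, and then set $t=\tau$. Using $2L=M\delta^2$ and $M\delta^{1-n}/\sqrt N\to\lambda$, we find
$$\frac{2L\delta^n}n\big(y_\nu(\tau)-y_\mu(\tau)\big)=\Theta_\mu-\Theta_\nu+o\big(1+|\Gamma_\mu-\Gamma_\nu|+|G_\mu|+|G_\nu|\big)+O(R_\mu+R_\nu). \tag{18}$$

By Cramér's theorem and Lemma 3.8, the points $(\Gamma_\mu,G_\mu)$, $\mu\in\Lambda'$, converge on every region $\{\Gamma\ge-j_0\}$ to a Poisson process with intensity $e^{-\Gamma}d\Gamma\,\varphi(G)\,dG$. On such a region $\max R_\mu\to0$ in probability.

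To control the remaining points, note that the expected number of $\nu$ with $\Gamma_\nu\ge-j$ is at most $Ce^j$ for $0\le j\le L$. By Lemma 3.8, the probability that some $\nu\in\Lambda'$ has $\Gamma_\nu<-j_0$ and $|G_\nu|+R_\nu>|\Gamma_\nu|^{3/4}$ is at most
$$o(1)+C\sum_{j\ge j_0}e^{\,j-cj^{3/2}} .$$
This is small when $j_0$ is large.

In the limiting process the maximizer of $\Theta$ is almost surely unique and is separated from the other points by a positive gap. Let $\mu^*$ maximize $\Theta$ over $\Lambda'$. Let first $N$ and then $j_0$ tend to infinity. It follows that, with high probability, the right side of (18) with $\mu=\mu^*$ exceeds $1/L$ for all $\nu\in\Lambda'\setminus\{\mu^*\}$. For these $\nu$ we get $u_\nu(\tau)\le CL^2\delta\le M^{-2/5}$.

So condition (b) fails at $\mu^*$ alone, and Lemma 3.4 applies at time $\tau$. This proves part (1), with $\mu^*$ as the retrieved pattern. The recall time is $\tau+O(M^{n/5})$, so part (3) follows from (16) and (6).

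The nearest pattern maximizes $\Gamma$. The probability in part (2) therefore converges to the probability that one point of the Poisson process maximizes both $\Gamma$ and $\Gamma+sG$, where $s=\gamma\lambda$. The points that beat a given point $(\Gamma,x)$ in at least one of these two orders form a set of intensity $e^{-\Gamma}H(x)$, where $H(x)=\mathbb E\max(1,e^{s(G-x)})$. By Mecke's formula the probability is
$$\iint e^{-\Gamma}\exp\big(-e^{-\Gamma}H(x)\big)\,d\Gamma\,\varphi(x)\,dx=\int\frac{\varphi(x)}{H(x)}\,dx=\Psi(s).\qquad∎$$

*Proof of Theorem 2.4.* The joint law of the input and the patterns is that of Theorem 2.2, conditioned on a value $z_1=(\vartheta+o(1))\delta$. By Stirling's formula this event has probability at least $N^{-C}$. So Lemmas 3.3 and 3.6 and the proof of Proposition 2.1 remain valid, and the other $z_\mu$ keep their joint law.

If $\vartheta<1$, then (6) still holds and $1\notin\Lambda'$. The preceding proof applies unchanged, and the retrieved pattern has its index in $\Lambda'$.

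If $\vartheta>1$, the second line of (6) holds for the coordinates $\mu\ne1$, and $z_{\max}=z_1$. Lemmas 3.5 to 3.7 and formula (16) are unaffected, since they need only $(1-o(1))\delta\le z_{\max}\le C\delta$ and the bound on the non-candidates. By (16), $y_\nu(\tau)\ge c\delta^{-n}$ for every candidate $\nu\ne1$. Hence Lemma 3.4 applies with $\mu=1$. ∎
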